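# Post Selection Shrinkage with Exact Risk Dominance Given the Selected Model

Claude

*Autonomous unpublished manuscript*

## Abstract

After variable selection in a high-dimensional linear model, one may refit by least squares, add a ridge fit of omitted covariates, or shrink the second fit toward the first. Gao, Ahmed and Feng compared these estimators asymptotically, assuming correct selection and a small total weak signal. We construct an explicit estimator that improves on any prescribed one of the three in finite-sample prediction risk. After the Lasso with a fixed penalty, the improvement is strict for every design and every regression vector, conditionally on each selected model of dimension between $3$ and $n-1$. The error variance is unknown, the selected model may be wrong, and the sample is not split. An oracle inequality shows that the same estimator nearly matches the best combination of the least squares and ridge fits. Lower bounds show that the restriction to dimension at least three and the two main remainder terms cannot be removed.

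*Keywords:* Conditional risk; Inadmissibility; Lasso; Post selection; Ridge regression; Unknown variance.

## 1 Introduction

High-dimensional data often contain a few strong effects and many weak ones. Consider the linear model
$$
y=\mu+\varepsilon,\qquad \mu=X\beta, \tag{1}
$$
where $X=(x_1,\dots,x_p)$ is a fixed $n\times p$ matrix and $p$ may exceed $n$. The Lasso (Tibshirani, 1996) tends to retain the strong effects only. Least squares on the retained covariates, called the restricted estimator (RE), then misses the joint contribution of the weak effects.

Gao, Ahmed and Feng (2017) asked whether shrinkage after selection can lower the risk of the RE. They introduced a weighted ridge estimator (WR) and a positive shrinkage estimator (PSE) lying between the WR and the RE. Their main result (Theorem 3 and Corollary 3) states that the PSE has no larger asymptotic risk than the WR for linear combinations of the strong coefficients. That analysis treats the strong set and the weak set $S_2$ as known, and uses a known or consistently estimated variance. It requires $n\|\beta_{S_2}\|^2\le1$, with a relaxation under an extra condition. It gives no uniform improvement on the RE, which is at least as good as the PSE when the weak signals vanish.

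Later work includes Li et al. (2019) on detecting weak signals, and Yüzbaşı (2026), who calibrates Stein-type rules after selection on an independent sample and explicitly makes no claim of uniform dominance. Belloni and Chernozhukov (2013) give rates for the RE. Liu (2026a,b) gives conditions under which a ridge refit improves on the Lasso fit. Aggregation and estimator selection compete with the best of several linear fits up to a remainder (Leung and Barron, 2006; Baraud, Giraud and Huet, 2014; Bellec, 2018), but they may be worse than a prescribed fit.

Exact Stein-type dominance is known for projections on polyhedral cones (Sengupta and Sen, 1991) and for spherical errors; see the review by Brandwein and Strawderman (2012). When the scale is unknown, that theory uses a residual vector with mean zero. After selection, the residual is truncated and also contains the omitted signal. We know of no earlier dominance result that allows both features.

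Our contributions are the following.

1. We prove exact dominance over the RE, the WR or the PSE, given the selected model (Theorem 1 and Corollary 1). No condition is placed on signal strength, the design or selection accuracy. The error law may be any unknown spherical unimodal law with finite variance.
2. Under normal errors, the same estimator satisfies an oracle inequality with leading constant one (Theorem 2). The gain can be a fixed fraction of the risk.
3. We prove limits on both statements (Theorem 3).

Section 2 describes the model and Section 3 constructs the estimator. Section 4 gives its risk properties, and Section 5 discusses their scope. The Appendix contains the proofs.

## 2 Model description and basic notations

We allow any $\mu\in\mathbb R^n$ and use the prediction risk $R(\hat\mu)=E\|\hat\mu-\mu\|^2$. Under (1), projecting $\hat\mu$ on the span of $X$ gives a coefficient estimator with no larger loss. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes a universal constant that may change between occurrences.

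### 2.1 Post selection estimators

A selection rule is a finite measurable partition of $\mathbb R^n$ into events $\Omega_a$, each with a selected set $S_a$. Let $V_a$ be the span of $X_{S_a}$ and $P_a$ the orthogonal projection on it. Put
$$
M_a=I-P_a,\qquad k_a=\dim V_a,\qquad m_a=n-k_a .
$$
We omit the subscript for the event under discussion and write $r=My$.

Regress $y$ on $X_S$ and $X_{S_2}$, with a ridge penalty $\rho$ on the second block only. The fit is $Py+Ay$, where
$$
A=G(G+\rho I)^{-1},\qquad G=MX_{S_2}X_{S_2}'M .
$$
This is the WR in the weighted-penalty form of Gao, Ahmed and Feng (2017, Remark 2). The case $\rho=0$ is defined as a limit. The three estimators give fits
$$
Py+\omega Ay,\qquad 0\le\omega\le1, \tag{2}
$$
with $\omega=0$ for the RE, $\omega=1$ for the WR, and a positive-part Stein weight for the PSE. If $\rho\ge\rho_0>0$, then
$$
\eta M\preceq M-\omega A\preceq M,\qquad \eta=\rho_0/(\rho_0+\|X\|^2). \tag{3}
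$$
For the RE we may take $\eta=1$.

The estimator to be improved is called the *baseline* and is denoted by $\hat\mu_0$. It may be any measurable estimator with $P(y-\hat\mu_0)=0$ and $\|y-\hat\mu_0\|\le\|r\|$. Every fit (2) qualifies, however it is tuned.

### 2.2 Stable parts of selection events

For each $a$, fix a centre $z_a\in\mathbb R^n$ and write
$$
t=P_a(y-z_a),\qquad v=M_a(y-z_a).
$$
When $3\le k_a<n$, also fix a nonzero matrix $0\preceq H_a\preceq M_a$ and a measurable *stable part* $\Omega_a^\circ\subset\Omega_a$. We require the following at every $y\in\Omega_a^\circ$.

**(A1)** $z_a+\xi t+\zeta v\in\Omega_a^\circ$ for all $\xi\ge1$ and $0<\zeta\le1$.

**(A2)** $v'(y-\hat\mu_0)\ge v'H_av$.

For other values of $k_a$, put $\Omega_a^\circ=\emptyset$. Condition (A1) says that enlarging the fitted part and reducing the residual part does not change the selection. Neither condition involves the unknown parameters.

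For the Lasso, $\hat\beta^{L}$ minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$ with $\lambda>0$ fixed. We take $a=(S,s)$, where $S=\{i:|x_i'(y-X\hat\beta^L)|=\lambda\}$ and $s$ lists the signs of these inner products. For columns in general position, $S$ is almost surely the support (Tibshirani, 2013). We do not need general position.

**Lemma 1.** *Consider a nonempty selection event with $3\le k<n$ and a baseline of the form (2).*

*(i) For the Lasso, suppose $\omega A$ is constant on $\Omega_a$ and differs from $M$. Then one can take $\Omega_a^\circ=\Omega_a$ and $H=M-\omega A$.*

*(ii) For the Lasso, let $S_2$, $\omega$ and $\rho\ge\rho_0$ depend on $y$ in any measurable way. Then there is a stable part with nonempty interior and $H=\eta M$.*

*(iii) For best subset selection among the $k$-dimensional spans of $k$ covariates, with a baseline as in (ii), one can take $H=\eta M$ and $\Omega_a^\circ=\Omega_a$ up to a null set.*

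*In each case $\|t\|\le\|y\|$ on $\Omega_a^\circ$. In (i) and (ii), $t=X\hat\beta^L$.*

Other rules have useful stable parts if they recognize some strong, nearly noiseless signals. Suppose that $\Omega_a$ contains
$$
\{t+r:\ t\in\Gamma_1,\ \|t\|>K,\ r\in\Gamma_2,\ \|r\|<1/K\}
$$
for nonempty relatively open cones $\Gamma_1\subset V$ and $\Gamma_2\subset V^\perp$. Under (3), this set satisfies (A1) and (A2) with $z_a=0$ and $H=\eta M$.

## 3 Post selection shrinkage estimation strategy

The construction has three steps.

*Step 1:* select a model and compute the baseline $\hat\mu_0$.

*Step 2:* compute a Stein-type correction $g$, which lowers the risk by an explicit amount.

*Step 3:* compute a weak signal correction $h$, whose possible cost is only part of that amount.

The proposed estimator is
$$
\hat\mu=\hat\mu_0+g+h. \tag{4}
$$

### 3.1 The Stein-type correction

For $y\in\Omega_a^\circ$ with $y\ne z_a$, define
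$$
c=\frac{k-2}{2n},\qquad F=\frac{c\,v'Hv}{\|t\|^2+\|v\|^2},\qquad g=F\,(cv-t),\qquad \gamma=(k-2)F. \tag{5}
$$
Set $F$, $g$ and $\gamma$ to zero elsewhere.

For the Lasso, the term $-Ft$ shrinks toward the apex of a cone, as in Sengupta and Sen (1991). Omitted signal can inflate $F$ and cause too much shrinkage. The term $cFv$ compensates by recovering part of that signal.

### 3.2 The weak signal correction

Partition the labels $a$ into fixed classes. The risk guarantee will be conditional on the class, so singleton classes give conditioning on the selected model. For a class $\mathcal G$, write $\Omega_{\mathcal G}=\bigcup_{a\in\mathcal G}\Omega_a$, and define $\Omega^\circ_{\mathcal G}$ in the same way.

For each $a$, fix a finite nonempty set $\mathcal D_a$ of symmetric matrices with $D=M_aDM_a$ and $\|D\|\le1$. Put $N=\sum_{a\in\mathcal G}|\mathcal D_a|$. On $\Omega_a$, choose $D\in\mathcal D_a$ by any measurable rule. The main examples are $D=A$ for the RE baseline and $D=-A$ for the WR baseline. In both, $\{\hat\mu_0+\omega Dy:0\le\omega\le1\}$ is the family (2).

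Suppose $y\in\Omega_a$ with $a\in\mathcal G$. If $r=0$, set $h=0$. Otherwise let
$$
\hat\sigma^2=\|r\|^2/m,\qquad B=D-(\operatorname{tr}D/m)M .
$$
Removing the trace follows the nil-trace estimators of Li (1985). For integers $1\le\ell\le m/4$, put
$$
j_\ell=\left\lceil 4\left(1+\frac{\|B\|_F^2+\|By\|^2/\hat\sigma^2}{\ell}\right)^{1/2}\right\rceil,\qquad
T_\ell=I-\frac{B}{j_\ell}+\frac{\ell}{m}M. \tag{6}
$$
Call $\ell$ *accepted* if
$$
T_\ell y\in\Omega_{\mathcal G}\quad\text{and}\quad e^{\ell/2}\,\gamma(T_\ell y)\ge48\,nNj_\ell. \tag{7}
$$
For the smallest accepted $\ell$, define
$$
q=j_\ell(y-T_\ell y),\qquad
\hat\omega=\Pi\left(\frac{q'(y-\hat\mu_0)}{\|q\|^2}-\frac1{2j_\ell}\right),\qquad h=\hat\omega q, \tag{8}
$$
where $\Pi$ truncates to $[0,1]$. Set $h=0$ if no $\ell$ is accepted or if $q=0$.

**Remark 1.** The map $T_\ell$ expands volume by a factor of at least $e^{\ell/2}$. Such a map can rarely move $y$ closer to $\mu$, whatever the error scale. This is related to confidence sets based on one observation with unknown variance (Portnoy, 2017). The statistic $\hat\sigma$ need not be consistent.

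**Remark 2.** For the Lasso with singleton classes and the stable parts of Lemma 1(i), the centre solves one convex quadratic program. Membership in $\Omega_{\mathcal G}$ in (7) is checked by linear inequalities, so the Lasso is run only once.

## 4 Finite-sample properties

We use the following assumption on the errors.

**(B1)** $\varepsilon$ has a density $f(\|x\|^2)$ with $f$ nonincreasing, and $E\|\varepsilon\|^2=n\sigma^2<\infty$.

Neither $f$ nor $\sigma$ is known. Define
$$
\Psi(x)=\frac12\int_{\|x-\mu\|^2}^\infty f(u)\,du .
$$
Polar coordinates give $\int\Psi=\sigma^2$. For normal errors, $\Psi$ is $\sigma^2$ times the density of $y$.

### 4.1 Risk dominance

**Theorem 1.** *Under (A1), (A2) and (B1), for every class $\mathcal G$ and every $\mu\in\mathbb R^n$,*
$$
E\left[\left(\|\hat\mu-\mu\|^2-\|\hat\mu_0-\mu\|^2\right)1\{y\in\Omega_{\mathcal G}\}\right]
\le-\frac12\int_{\Omega_{\mathcal G}}\gamma(x)\Psi(x)\,dx. \tag{9}
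$$
*The right side is negative whenever $\Pr(y\in\Omega_{\mathcal G}^\circ)>0$.*

**Corollary 1.** *Assume (B1) with $f>0$. Select by the Lasso or by best subset selection as in Lemma 1, and use singleton classes. Let the baseline be the RE, the WR or the PSE, with any data-driven $S_2$ and $\rho\ge\rho_0>0$. For every nonempty event with $3\le k_a<n$, and all $X$, $\mu$ and $f$,*
$$
E\left[\|\hat\mu-\mu\|^2\mid y\in\Omega_a\right]<E\left[\|\hat\mu_0-\mu\|^2\mid y\in\Omega_a\right].
$$
*On the other events $\hat\mu=\hat\mu_0$. In particular, for the Lasso with $n\ge4$ and $\operatorname{rank}X\ge3$, we have $R(\hat\mu)<R(\hat\mu_0)$ at every parameter value.*

The RE baseline answers the question of Gao, Ahmed and Feng. The WR baseline gives a finite-sample form of their comparison, valid for weak signals of any size and for incorrect selection. The PSE baseline shows that the PSE fit can itself be improved uniformly.

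**Remark 3.** Their criterion concerns one linear combination of coefficients at a time. That criterion cannot give a uniform improvement, because a single least squares contrast is admissible in a known normal linear model. An overall loss such as prediction error is therefore needed.

### 4.2 Size of the improvement

The margin in (9) can be small when the strong signals are large. The next result measures what is gained from the weak signals. Define
$$
R_*=E\min_{0\le\omega\le1}\|\hat\mu_0+\omega Dy-\mu\|^2,\qquad
\bar\sigma=\sigma+n^{-1/2}(E\|r\|^4)^{1/4}.
$$
The minimum is inside the expectation. In the two main examples, $R_*$ is therefore at most the smallest of the risks of the RE, the WR and the PSE.

Fix a class $\mathcal G$ satisfying the following condition.

**(B2)** For some $\eta\in(0,1]$ and $d$, every $a\in\mathcal G$ has $3\le k_a\le n/2$, $H_a\succeq\eta M_a$, $\|t\|\le\|y\|$ on $\Omega_a^\circ$, and $k_a+|\operatorname{tr}D|\le d$ for all $D\in\mathcal D_a$.

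Put
$$
\Lambda=nN(1+\|\mu\|/\sigma)/\eta,\qquad L=\lceil30\log\Lambda\rceil .
$$
If $L\le n/8$, let $\alpha=1-\Pr(y\in\Omega_{\mathcal G},\ T_Ly\in\Omega_{\mathcal G}^\circ)$. Otherwise let $\alpha=0$. The estimator does not use $L$ or $\alpha$.

**Theorem 2.** *Suppose $\varepsilon\sim N(0,\sigma^2I)$ and (A1), (A2) and (B2) hold. Then, for all $\mu$ and $\sigma$,*
$$
R(\hat\mu)^{1/2}\le R_*^{1/2}+C\bar\sigma\left(\sqrt L+\frac d{\sqrt n}+\sqrt n\,\alpha^{1/4}\right). \tag{10}
$$

Small $\alpha$ does not require consistent selection. For best subset selection with all events in one class, $\alpha=0$ for every design and every $\mu$. Indeed, $T_L$ ranges over finitely many invertible matrices and the complement of $\Omega^\circ_{\mathcal G}$ is null. Here $N\le p^k\max_a|\mathcal D_a|$.

For the Lasso in Lemma 1(i), one can pool the models with rank at least three and at most $k_0\le n/2$ covariates. Then $\alpha$ is the probability that the model selected at $y$ or at $T_Ly$ falls outside this range, and $N\le(2p+1)^{k_0}\max_a|\mathcal D_a|$.

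When strong and weak signals are separated, singleton classes suffice and the number of models does not enter $L$.

**Corollary 2.** *Use the Lasso with normal errors, $\|x_i\|\le1$, singleton classes and the stable parts of Lemma 1(i). Let $\bar\beta$ be a Lasso solution for the response $\mu$, with support $S$, signs $s$ and residual $\bar r=\mu-X\bar\beta$. Suppose $X_S$ has full column rank, $\mathcal G=\{(S,s)\}$ satisfies (B2), and $\|\bar r\|\le\sigma\sqrt n$. With $u_n=\{2\log(2pn^2)\}^{1/2}$, assume*
$$
|\bar\beta_i|>\sigma u_n[(X_S'X_S)^{-1}]_{ii}^{1/2}\quad(i\in S),\qquad
|x_i'\bar r|<\lambda-\sigma(u_n+5\sqrt L)\quad(i\notin S).
$$
*Then $R(\hat\mu)^{1/2}\le R_*^{1/2}+C\sigma(\sqrt L+d/\sqrt n)$.*

For illustration, suppose in Corollary 2 that $S_2$ is given, as in the risk analysis of Gao, Ahmed and Feng, and that $\mu$ lies in the span of $X_{S\cup S_2}$. Use the RE baseline and let $D$ project on the span of $MX_{S_2}$, of dimension $p_2$. Let $\|M\mu\|^2=\tau p_2\sigma^2$ with $\tau>0$ fixed, $k+L=o(p_2)$ and $p_2=o(n)$.

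The RE and the unpenalized WR then have risks asymptotic to $\tau p_2\sigma^2$ and $p_2\sigma^2$. Taking $\omega=\tau/(1+\tau)$ in $R_*$ gives
$$
R(\hat\mu)\le(1+o(1))\,\frac{\tau}{1+\tau}\,p_2\sigma^2 .
$$
At $\tau=1$ this is half of either risk. The same estimator remains better than the RE when these conditions fail.

### 4.3 Limits of improvement

**Theorem 3.** *Let the errors be normal and the baseline be the RE.*

*(i) Suppose $k_a\le2$ or $P_a\Omega_a$ is bounded. Even if $\sigma$ is known, an estimator whose conditional risk on $\Omega_a$ is at most that of the RE for all $\mu$ equals the RE almost everywhere on $\Omega_a$.*

*(ii) Suppose the rule always selects one model, with $k\ge3$, and $D\preceq M$ is a fixed orthogonal projection of rank $p_2\ge1$. Let $\tilde\mu$ have risk at most that of the RE for all $\mu$ and $\sigma$. Let $\kappa(K)$ be the least $\kappa\in[0,\infty]$ such that $R(\tilde\mu)^{1/2}\le R_*^{1/2}+\kappa\bar\sigma$ whenever $\|\mu\|\le K\sigma$. Then*
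$$
3\kappa(K)\ge\sqrt{2\log\frac K{2\pi k}}-\sqrt{k+p_2}-1\qquad(2\pi k\le K\le e^{n/2}), \tag{11}
$$
$$
3\kappa(8n)\ge\frac{p_2-2k}{4\sqrt n}-3. \tag{12}
$$

By part (i), strict conditional dominance needs dimension at least three and some restriction on the selection event. By (11), the dependence of (10) on $\log(\|\mu\|/\sigma)$ has the right order when $k$ and $p_2$ are fixed. By (12), the term $d/\sqrt n$ has the right order when $p_2$ is large relative to $k$ and $\sqrt n$.

## 5 Conclusion and discussions

After Lasso selection, each of the restricted, weighted ridge and positive shrinkage fits can be improved at every parameter value. The improvement holds given the selected model and requires no knowledge of the variance. It is compatible with a nearly optimal choice of the weight placed on the weak signals.

The results have some limitations. They concern in-sample prediction, and they do not assert dominance over the Lasso fit itself. For other selection rules, including a Lasso tuned by cross-validation, Theorem 1 gives strict improvement only after a stable part of positive measure has been exhibited. The constants in (7) and (10) are conservative, and no numerical study is reported. Choosing them well for moderate samples is left for future work.

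## Appendix

### Proof of Lemma 1

We use the description of Lasso selection events by optimality conditions, as in Lee et al. (2016). We have $y\in\Omega_a$ exactly when $y=X_Sb+\tilde r$ with
$$
s_ib_i\ge0\quad(i\in S),\qquad X_S'\tilde r=\lambda s,\qquad |x_i'\tilde r|<\lambda\quad(i\notin S).
$$
The equality determines $P\tilde r=t_0$, where $t_0=\lambda(X_S')^+s$. Hence
$$
\Omega_a=t_0+\mathcal K+U, \tag{13}
$$
where
$$
\mathcal K=\{X_Sb:s_ib_i\ge0\},\qquad
U=\{r\in V^\perp:|x_i'(t_0+r)|<\lambda\text{ for }i\notin S\}.
$$
The cone $\mathcal K$ has nonempty interior in $V$, and $U$ is convex and open in $V^\perp$.

Take $z_a=t_0+r_0$ with $r_0$ in the closure of $U$. Then $\Omega_a$ satisfies (A1) and $t=X\hat\beta^L$. Since $t'(y-t)=\lambda\|\hat\beta^L\|_1\ge0$, we have $\|t\|\le\|y\|$.

(i) Let $r_0$ minimize $r'Hr$ over the closure of $U$. A nonnegative quadratic form attains its minimum on a nonempty polyhedron. Optimality gives $v'Hr_0\ge0$. Thus $v'(y-\hat\mu_0)=v'H(v+r_0)\ge v'Hv$.

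(ii) Choose $r_0\in U\setminus\{0\}$. Let $\Omega_a^\circ$ be the part of $\Omega_a$ on which $v$ lies in the relatively open cone
$$
\{u(r_0+w):u>0,\ w\in V^\perp,\ \|w\|<\eta\|r_0\|\}.
$$
This set has nonempty interior and satisfies (A1). Write $y-\hat\mu_0=H(y)r$, where $\eta M\preceq H(y)\preceq M$ by (3). Then
$$
(r_0+w)'H(y)r_0\ge\eta\|r_0\|^2-\|w\|\|r_0\|\ge0 .
$$
It follows that $v'H(y)r\ge\eta\|v\|^2$, which is (A2).

(iii) Take $z_a=0$, so that (A2) follows from (3). Let $\Omega_a^\circ$ be the set where $V$ is the unique best span. Ties between distinct spans form a null set. For a competing span $W$, the function $\varphi(u)=\operatorname{dist}(ut+r,W)$ is convex and $\varphi(0)\le\|r\|<\varphi(1)$. Therefore, for $\xi\ge1\ge\zeta>0$,
$$
\operatorname{dist}(\xi t+\zeta r,W)=\zeta\varphi(\xi/\zeta)>\zeta\|r\|.
$$
This proves (A1). $\Box$

### Two auxiliary lemmas

**Lemma 2.** *Under (B1), if $T$ is an affine bijection and $w\ge0$ is bounded and measurable, then*
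$$
\tfrac12E\left[w(y)\left(\|y-\mu\|^2-\|Ty-\mu\|^2\right)\right]\le\int w(x)\{\Psi(Tx)-\Psi(x)\}\,dx .
$$

*Proof.* Since $f$ is nonincreasing, $(u_1-u_2)f(u_1)\le\int_{u_2}^{u_1}f$ for $u_1,u_2>0$ in either order. Take $u_1=\|x-\mu\|^2$ and $u_2=\|Tx-\mu\|^2$, multiply by $w(x)/2$, and integrate. $\Box$

**Lemma 3.** *On $\Omega_{\mathcal G}$, the tuples $(a,D,\ell,j_\ell)$ take at most $12nN$ values, and each tuple determines $T_\ell$. The eigenvalues of $T_\ell$ lie in $[1/2,2]$, and*
$$
4\le j_\ell\le12\sqrt{m/\ell},\qquad \det T_\ell\ge e^{\ell/2},\qquad \|y-T_\ell y\|\le\hat\sigma\sqrt\ell .
$$

*Proof.* We have $\operatorname{tr}B=0$, $\|B\|\le2$, $\|B\|_F^2\le m$ and $\|By\|^2\le4m\hat\sigma^2$. As $\lceil4u\rceil\le5u$ for $u\ge1$,
$$
4\le j_\ell\le5(1+5m/\ell)^{1/2}\le12\sqrt{m/\ell}.
$$
For each $(a,D)$, the number of pairs $(\ell,j_\ell)$ is thus at most $\sum_{\ell\le m/4}12\sqrt{m/\ell}\le12m$.

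The eigenvalue bounds follow from $\|B\|/j_\ell\le1/2$ and $\ell/m\le1/4$. The inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$ gives
$$
\log\det T_\ell\ge\ell-\|B\|_F^2/j_\ell^2-\ell^2/m\ge\ell-\ell/16-\ell/4\ge\ell/2 .
$$
Finally,
$$
\|y-T_\ell y\|\le\|By\|/j_\ell+\ell\hat\sigma/\sqrt m\le(1/4+1/2)\hat\sigma\sqrt\ell.\qquad\Box
$$

### Proof of Theorem 1

By (A2) and the definition of a baseline, $v'Hv\le\|v\|\|r\|$. Also $q=By-(j_\ell\ell/m)r$, and $j_\ell\ell/m\le6$ by Lemma 3. Hence
$$
\|g\|\le\frac{k}{2n}\|r\|,\qquad \|h\|\le8\|r\|, \tag{14}
$$
so all expectations below are finite. Since $\|g+h\|^2\le2\|g\|^2+2\|h\|^2$,
$$
\|\hat\mu-\mu\|^2-\|\hat\mu_0-\mu\|^2\le2g'(\hat\mu_0+g-\mu)+2h'(\hat\mu_0+h-\mu). \tag{15}
$$

*The term in $g$.* Fix $a$ with nonempty stable part. For $u\ge0$, define the affine map
$$
\Phi_uy=z_a+e^ut+e^{-cu}v .
$$
Its determinant is $e^{(k-cm)u}$. By (A1) it maps $\Omega_a^\circ$ into itself, and on this set $F(y)\le e^{2(1+c)u}F(\Phi_uy)$. A change of variables and the bound $m+2\le n$ give
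$$
\int_{\Omega_a^\circ}F(x)\Psi(\Phi_ux)\,dx
\le e^{-\{k-2-c(m+2)\}u}\int_{\Omega_a^\circ}F\Psi
\le e^{-(k-2)u/2}\int_{\Omega_a^\circ}F\Psi .
$$
Apply Lemma 2 with $T=\Phi_u$ and $w=F1_{\Omega_a^\circ}$, divide by $u$, and let $u\downarrow0$. For $u\le1$ the difference quotients are bounded by a multiple of $1+\|y\|^2$. Dominated convergence gives
$$
E\left[g'\varepsilon\,1\{y\in\Omega_a\}\right]\le-\frac12\int_{\Omega_a}\gamma\Psi .
$$
On the stable part, (A2) and $t'(y-\hat\mu_0)=0$ give
$$
\|g\|^2\le F^2(\|t\|^2+\|v\|^2)=cF\,v'Hv\le g'(y-\hat\mu_0).
$$
Thus $g'(\hat\mu_0+g-\mu)\le g'\varepsilon$. Summing over $a\in\mathcal G$, we obtain
$$
E\left[g'(\hat\mu_0+g-\mu)1\{y\in\Omega_{\mathcal G}\}\right]\le-\frac12\int_{\Omega_{\mathcal G}}\gamma\Psi. \tag{16}
$$

*The term in $h$.* Index the tuples of Lemma 3 by $\iota$, with associated deterministic matrix $T^\iota$ and integer $j^\iota$. Let $w_\iota(y)=\hat\omega j^\iota$ if tuple $\iota$ is used in (8), and let $w_\iota(y)=0$ otherwise. By (7) and Lemma 3,
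$$
w_\iota(y)\le\frac{\det T^\iota}{48nN}\,(\gamma1_{\Omega_{\mathcal G}})(T^\iota y). \tag{17}
$$
If $\iota$ is used and $\hat\omega>0$, then (8) gives
$$
\hat\omega\|q\|^2\le q'\{(y+T^\iota y)/2-\hat\mu_0\}.
$$
Consequently, on $\Omega_{\mathcal G}$,
$$
h'(\hat\mu_0+h-\mu)\le\frac12\sum_\iota w_\iota(y)\left(\|y-\mu\|^2-\|T^\iota y-\mu\|^2\right).
$$
Apply Lemma 2 to each summand and discard the term $-\Psi(x)$. Then use (17) and change variables. There are at most $12nN$ summands, so
$$
E\left[h'(\hat\mu_0+h-\mu)1\{y\in\Omega_{\mathcal G}\}\right]
\le\sum_\iota\int w_\iota(x)\Psi(T^\iota x)\,dx
\le\frac14\int_{\Omega_{\mathcal G}}\gamma\Psi. \tag{18}
$$

Combining (15), (16) and (18) proves (9). Since $H_a\ne0$, we have $\gamma>0$ almost everywhere on each stable part. Also $\Psi(y)>0$ almost surely. This gives the strict inequality. $\Box$

### Proof of Corollary 1

The stable parts in Lemma 1 have nonempty interior, and hence positive probability. Theorem 1 gives the conditional inequality. On the other events $\gamma=0$, so $g=0$ and no $\ell$ is accepted.

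If $\operatorname{rank}X\ge3$, the polyhedron $\{x:\|X'x\|_\infty\le\lambda\}$ has a face of codimension three. A point in its relative interior belongs to a Lasso event with $k_a=3$. For $n\ge4$, the inequality on this event is strict. Summing over events proves the last claim. $\Box$

### Proof of Theorem 2

Rescaling the data, events, centres and baseline together, we may assume $\sigma=1$. Let
$$
Z=\min_{0\le\omega\le1}\|\hat\mu_0+\omega Dy-\mu\|.
$$
By (14) and $\|Dy\|\le\|r\|$, we always have
$$
\|\hat\mu-\mu\|\le Z+10\|r\|. \tag{19}
$$
This proves (10) when $L>n/8$. Assume from now on that $L\le n/8$. Then $n\ge8$, and $L\le m_a/4$ for $a\in\mathcal G$.

*A high-probability event.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a fixed matrix $Q$, with probability at least $1-2e^{-L}$,
$$
|\varepsilon'Q\varepsilon-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt L+\|Q\|L).
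$$
There are at most $N$ matrices $B$ in the class. For each, put $\nu^2=\|B\mu\|^2+\|B\|_F^2$. Apply the inequality to $B$ and $B^2$, and the normal tail bound to $\varepsilon'B\mu$ and $\varepsilon'B^2\mu$. Outside an event of probability $CNe^{-L}$, all these matrices satisfy
$$
|\varepsilon'By|\le C(\nu\sqrt L+L),\qquad \|By\|^2\ge\nu^2-C(\nu\sqrt L+L).
$$
The second bound implies $\nu\le C(\|By\|+\sqrt L)$. Therefore
$$
\|B\|_F\le C(\|By\|+\sqrt L),\qquad |\varepsilon'By|\le C\sqrt L(\|By\|+\sqrt L). \tag{20}
$$
Also $\|\varepsilon\|\le\frac32\sqrt n$ outside an event of probability $e^{-n/8}$.

Put $\epsilon_0=n^{-3}N^{-2}$. Each unit linear functional of $T^\iota y$ is normal with standard deviation at least $1/2$. Hence, for each $\iota$ and $b\in\mathcal G$,
$$
\Pr\{\|M_b(T^\iota y-z_b)\|<\epsilon_0\}\le2\epsilon_0 .
$$
The union of these events has probability at most $24n^{-2}$.

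Let $\mathcal E$ be the event that none of the exceptional events above occurs, $y\in\Omega_{\mathcal G}$, and $T_Ly\in\Omega_{\mathcal G}^\circ$. Then $\Pr(\mathcal E^c)\le\alpha+Cn^{-2}$.

*The value $L$ is accepted on $\mathcal E$.* We have $\|T_Ly\|\le3\sqrt n(1+\|\mu\|)$. By (5) and (B2),
$$
\gamma(T_Ly)\ge\frac{\eta}{2n}\,\frac{\epsilon_0^2}{\|T_Ly\|^2+\epsilon_0^2}
\ge\frac{\eta}{20n^8N^4(1+\|\mu\|)^2}.
$$
Since $j_L\le12\sqrt n$ and $n\ge8$, it follows that
$$
48nNj_L/\gamma(T_Ly)\le\Lambda^{15}\le e^{L/2}.
$$
Thus the value $\ell$ used in (8) is at most $L$.

*The loss on $\mathcal E$.* Write $j=j_\ell$ and $\Delta=(1+\hat\sigma)\sqrt L$. Lemma 3 gives
$$
\|q-By\|=j\ell\hat\sigma/\sqrt m\le12\Delta,\qquad \|q\|/j\le\Delta. \tag{21}
$$
Using $n\le2m$ and (6), we also get
$$
\frac{j\ell}{m}|\varepsilon'r|\le3j\ell\hat\sigma
\le15\left(\ell\hat\sigma+\sqrt\ell\,\hat\sigma\|B\|_F+\sqrt\ell\,\|By\|\right).
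$$
Together with (20) and (21), this yields $|q'\varepsilon|\le C\Delta(\|q\|+\Delta)$.

Let $\omega^*$ minimize $\|\hat\mu_0+\omega q-\mu\|$ over $[0,1]$. For $q\ne0$ we have $\omega^*=\Pi\{q'(\mu-\hat\mu_0)/\|q\|^2\}$. As $\Pi$ is 1-Lipschitz,
$$
|\hat\omega-\omega^*|\,\|q\|\le\min\left\{\|q\|,\ \frac{|q'\varepsilon|}{\|q\|}+\frac{\|q\|}{2j}\right\}\le C\Delta .
$$
The last step uses the first entry of the minimum if $\|q\|\le\Delta$ and the second otherwise. So $\|h-\omega^*q\|\le C\Delta$, which is also true when $q=0$.

Since $\|Dy-By\|=|\operatorname{tr}D|\,\|r\|/m$, (14) and (21) now give
$$
\|\hat\mu-\mu\|\le Z+\|q-Dy\|+\|g\|+C\Delta\le Z+\frac{2d}{n}\|r\|+C\Delta .
$$
On $\mathcal E$ we have $\hat\sigma\le\sqrt{2/n}\,\|r\|$. On $\mathcal E^c$ we use (19) and
$$
\{E(\|r\|^21_{\mathcal E^c})\}^{1/2}\le\sqrt n\,\bar\sigma\,(\alpha+Cn^{-2})^{1/4}.
$$
Minkowski's inequality proves (10). $\Box$

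### Proof of Corollary 2

The Lasso residual is the projection of the response on the convex set $\{x:\|X'x\|_\infty\le\lambda\}$, so it is 1-Lipschitz in the response. Hence
$$
\|r\|\le\|y-X\hat\beta^L\|\le\|\bar r\|+\|\varepsilon\|,
$$
and $\bar\sigma\le C\sigma$. It remains to show that $\alpha\le Cn^{-2}$ when $L\le n/8$.

With probability at least $1-n^{-2}-e^{-n/2}$, the following all hold:

- the vector $\bar\beta_S+(X_S'X_S)^{-1}X_S'\varepsilon$ has signs $s$;
- $|x_i'M\varepsilon|\le\sigma u_n$ for all $i\notin S$;
- $\|\varepsilon\|\le2\sigma\sqrt n$.

That coefficient vector has residual $\bar r+M\varepsilon$. Thus $y\in\Omega_{(S,s)}$, and each inequality defining $U$ in (13) has slack greater than $5\sigma\sqrt L$. Moreover, $\hat\sigma\le3\sqrt2\,\sigma<5\sigma$. The vector $T_Ly-y$ lies in $V^\perp$ and has norm at most $5\sigma\sqrt L$ by Lemma 3. Therefore $T_Ly\in\Omega_{(S,s)}$. $\Box$

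### Proof of Theorem 3

(i) Let $\tilde\mu$ be such an estimator, and restrict $\mu$ to $V$. If $k\le2$, extend $\tilde\mu$ by $Py$ outside $\Omega_a$. The extension has risk at most that of $Py$ on $V$. The statistic $Py$ is sufficient and is admissible in these dimensions (Stein, 1956). Strict convexity of the loss forces equality almost everywhere.

If $P\Omega_a$ is bounded, integrate the risks restricted to $\Omega_a$ over $\mu\in V$ with Lebesgue measure. With $\phi$ the $N(0,\sigma^2I)$ density on $V^\perp$, this gives
$$
\int_{\Omega_a}\{\|\tilde\mu(x)-Px\|^2+k\sigma^2\}\phi(Mx)\,dx
\le k\sigma^2\int_{\Omega_a}\phi(Mx)\,dx<\infty .
$$
Again $\tilde\mu(x)=Px$ almost everywhere on $\Omega_a$.

(ii) Give the $k$ orthonormal coordinates of $\mu\in V$ independent priors with density $w^{-1}\cos^2\{\pi u/(2w)\}$ on $[-w,w]$. This density has Fisher information $\pi^2/w^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for each coordinate is at least
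$$
(\sigma^{-2}+\pi^2/w^2)^{-1}\ge\sigma^2-\pi^2\sigma^4/w^2 .
$$
Since $R(\tilde\mu)\le k\sigma^2$ on $V$, there is a point $\mu_1\in V$ with
$$
\|\mu_1\|\le w\sqrt k,\qquad E_{\mu_1,\sigma}\|M\tilde\mu\|^2\le k\pi^2\sigma^4/w^2. \tag{22}
$$

For (11) we use the change-of-measure argument of Brown and Low (1996). Take $\sigma=1$ and $w=K/(2\sqrt k)$ in (22). Choose $\theta$ in the range of $D$ with
$$
\|\theta\|^2=2\log\{K/(2\pi k)\}\le\min(n,K^2/4).
$$
The likelihood ratio of $\mu_1+\theta$ to $\mu_1$ has second moment $e^{\|\theta\|^2}$. Cauchy–Schwarz and (22) give $E_{\mu_1+\theta,1}\|M\tilde\mu\|\le1$. At $\mu=\mu_1+\theta$ we therefore have
$$
\|\mu\|\le K,\qquad R(\tilde\mu)^{1/2}\ge\|\theta\|-1,\qquad R_*\le k+p_2,\qquad\bar\sigma\le3 .
$$
This proves (11).

For (12) we may assume $p_2\ge2k$. Take $\sigma^2=2$ and $w=2\pi\sqrt k$ in (22), so that $\|\mu_1\|\le2\pi k$. Now let the error variance be one and draw $\mu=\mu_1+\theta$ with $\theta\sim N(0,I)$. Marginally $y\sim N(\mu_1,2I)$, so $E\|M\tilde\mu\|^2\le1$.

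On $J=\{\|\theta\|\le n\}$ we have $\|\mu\|\le8n$. Also $E(\|\theta\|^21_{J^c})\le E\|\theta\|^4/n^2\le2$. Projecting on $V^\perp$ gives
$$
\{E(\|\tilde\mu-\mu\|^21_J)\}^{1/2}\ge\sqrt m-3 .
$$
The choice $\omega=1/2$ shows that the prior mean of $R_*$ is at most $n-p_2/2$. By Jensen's inequality, the prior mean of $\bar\sigma^2$ is at most $(1+\sqrt2)^2<9$. The definition of $\kappa$ and Minkowski's inequality now give
$$
3\kappa(8n)\ge\sqrt{n-k}-\sqrt{n-p_2/2}-3\ge\frac{p_2-2k}{4\sqrt n}-3.\qquad\Box
$$
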